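\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*),itemsep=1pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\weak}{\rightharpoonup}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Unbounded selections in forward-backward splitting with linesearch:\\ one inclusion versus two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The forward-backward method of D\'iaz Mill\'an for systems of monotone inclusions evaluates one resolvent per inclusion and iteration. In exchange, its linesearch selects values of the point-to-set operators, and these are required to lie in a fixed ball. We ask whether this requirement is needed. For one inclusion it is not: the second variant of the method converges with arbitrary selections, the first does so under an interior condition, and the third after any positive relaxation of the halfspace. For two inclusions it is needed. We give a system in $\RR^3$ on which all three variants converge to a non-solution, although every selection is uniquely determined. We then show that adding the separating inequalities, instead of intersecting the halfspaces, gives convergence for any number of inclusions and arbitrary selections, also in Hilbert spaces. The same dichotomy holds for subgradient projections: the classical boundedness hypothesis is superfluous in Polyak's method, but cannot be dropped in the cyclic method for two functions.
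\end{abstract}

\section{Introduction}

We begin with the notation. Throughout, $\HH$ is a real Hilbert space, $\weak$ denotes weak convergence, and $B[x,r]$ is the closed ball with center $x$ and radius $r$. For a nonempty closed convex set $C$, we write $P_C$ for the projection onto $C$ and $N_C(x)=\{d:\la d,y-x\ra\le0\ \forall y\in C\}$ for the normal cone at $x\in C$.

Let $\II=\{1,\dots,m\}$, let $A_i:\HH\to\HH$ be monotone and continuous, and let $B_i:\HH\to2^{\HH}$ be maximal monotone. We consider the system
\begin{equation}\label{problem}
\text{find }x\in\HH\text{ such that }0\in A_i(x)+B_i(x)\text{ for all }i\in\II,
\end{equation}
whose solution set is denoted by $S_*$. For $\HH=\RR^n$, D\'iaz Mill\'an \cite{DM} proposed a method for \eqref{problem} which extends the one in \cite{BD} for $m=1$. For each $i$ it computes a single forward-backward point and searches the segment joining that point to the iterate $x^k$. The search returns $\bar x_i^k$ and $\bar u_i^k\in B_i(\bar x_i^k)$, which define a halfspace separating $x^k$ from $S_*$. The intersection of these halfspaces is then used in one of three projection steps, called Variants A.1--A.3, which keep the iterates in a closed convex set $X$.

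The analysis in \cite{BD,DM} rests on a bounded selection hypothesis:
\begin{equation}\label{BS}
\text{for every bounded }V\subseteq\dom B_i\text{ there is }R\text{ with }B_i(x)\cap B[0,R]\ne\emptyset\text{ for all }x\in V. \tag{BS}
\end{equation}
The vectors $\bar u_i^k$ must be chosen in $B[0,R]$. Similar bounds are imposed in \cite{DM2} and on the normal vectors in \cite{BDP}. The reason is that the distance from $x^k$ to the $i$th halfspace has $\|A_i(\bar x_i^k)+\bar u_i^k\|$ in its denominator. The hypothesis is restrictive. It forces $\dom B_i$ to be closed, so it fails for the subdifferentials of the entropy, of logarithmic barriers and of the function $(a,b)\mapsto a^2/b$.

In this paper we ask what happens when the ball $B[0,R]$ is deleted from the method. The answers are the following.
\begin{enumerate}[label=(\alph*)]
\item For $m=1$ in $\RR^n$, Variant A.2 converges whatever the selections are. So does Variant A.1 if $X$ meets $\inte\dom B_1$, and so does Variant A.3 if its halfspace is slightly relaxed (Corollary \ref{one} and Theorem \ref{teo3}). Neither proviso can be omitted (Examples \ref{exA3} and \ref{exH3}).
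\item For $m=2$ in $\RR^3$, all three variants can converge to a non-solution, and no rule for choosing the selections prevents this (Theorem \ref{jam}).
\item If the intersection of the halfspaces is replaced by one \emph{larger} halfspace, obtained by adding their inequalities, then (a) holds for every $m$. It also holds in Hilbert spaces, under an interior condition and uniform continuity of the $A_i$ on bounded sets (Theorems \ref{teo1}, \ref{teo2} and \ref{teo3}).
\item Polyak's subgradient method converges weakly for every continuous convex function on a Hilbert space, provided the problem is solvable. The bound on the subgradients assumed in \cite{Pol,BB} is not needed. For cyclic subgradient projections \cite{CL,BB} with two functions, it cannot be dropped (Section \ref{subgrad}).
\end{enumerate}

Other splitting methods for continuous forward operators do not use \eqref{BS}. They evaluate resolvents at every trial of the linesearch \cite{Tse,ABGR}, or they work in a primal-dual space \cite{JE}, and their analysis does not apply here. Adding inequalities to form a surrogate halfspace is a classical device \cite{YM,Com}, and the third projection step goes back to Haugazeau \cite{Hau}. The closest precedent for our argument is the exclusion result of Arakcheev and Bauschke \cite[Corollary 5.13]{AB} for the Fej\'er* monotone sequences of \cite{BBIRS}, which is recalled before Lemma \ref{exclusion}. To our knowledge, statements (a)--(d) are new.

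\section{Preliminaries}

This section collects the standard facts used later and proves two geometric lemmas.

\begin{proposition}\label{convex}
Let $C,D\subseteq\HH$ be nonempty, closed and convex.
\begin{enumerate}
\item $P_C$ is nonexpansive, and $x^+=P_C(x)$ if and only if $x^+\in C$ and $x-x^+\in N_C(x^+)$.
\item If $C\cap\inte D\neq\emptyset$, then $N_{C\cap D}=N_C+N_D$ on $C\cap D$.
\item A proper lower semicontinuous convex function on $\HH$ is continuous on the interior of its domain.
\end{enumerate}
\end{proposition}
\begin{proof}
See Theorem 3.16, Proposition 4.16 and Corollaries 16.48 and 8.39 in \cite{BC}.
\end{proof}

\begin{proposition}\label{monotone}
Let $A:\HH\to\HH$ be monotone and continuous, let $B$ be maximal monotone, and let $\beta>0$.
\begin{enumerate}
\item $(I+\beta B)^{-1}$ is defined everywhere and nonexpansive. The fixed points of $(I+\beta B)^{-1}(I-\beta A)$ are the zeros of $A+B$.
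\item $A+B$ is maximal monotone, and its zeros form a closed convex set. If $y^k\weak y$ and $v^k\to0$ with $v^k\in(A+B)(y^k)$, then $0\in(A+B)(y)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Corollaries 20.28, 23.11 and 25.5 and Propositions 20.38, 23.39 and 26.1 in \cite{BC}.
\end{proof}

\begin{proposition}\label{fejer}
Let $Z\ne\emptyset$, and suppose that $\|x^{k+1}-y\|\le\|x^k-y\|$ for all $k$ and all $y\in Z$. If every weak cluster point of $\{x^k\}$ lies in $Z$, then $\{x^k\}$ converges weakly to a point of $Z$.
\end{proposition}
\begin{proof}
See Theorem 5.5 in \cite{BC}.
\end{proof}

\begin{lemma}\label{ball}
Let $X$ and $H$ be closed and convex, $x\in X$, $x^+\in X\cap H$ and $s=\|x-x^+\|>0$. Let $v\in N_{X\cap H}(x^+)$ satisfy $\la v,x-x^+\ra=s^2$. If $y\in X$, $r\ge0$ and $B[y,r]\subseteq H$, then $\la v,x^+-y\ra\ge rs$.
\end{lemma}
\begin{proof}
The point
\[
z=\frac{r}{r+s}\,x+\frac{s}{r+s}\,y=\frac{r}{r+s}\,x^++\frac{s}{r+s}\Big(y+\frac rs(x-x^+)\Big)
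\]
lies in $X\cap H$. Hence $0\ge(r+s)\la v,z-x^+\ra=rs^2+s\la v,y-x^+\ra$.
\end{proof}

The idea of the next lemma is that a sequence in $X$ cannot reach its limit by steps that are asymptotically inward normals to $X$. Arakcheev and Bauschke \cite[Corollary 5.13]{AB} proved a statement of this kind. Their sequence has distinct consecutive terms, is Fej\'er* monotone with respect to a convex set $M$ with nonempty relative interior, and converges in the closed affine hull of $M$. It then eventually lies outside $\overline M$. We need a version without relative interior, and with the projectors $Q_k$ that arise in the third variant.

\begin{lemma}\label{exclusion}
Let $X$ be closed and convex, $x^k\in X$ and $x^k\to\hat x$. Let $Q_k$ and $Q$ be orthogonal projectors onto closed linear subspaces, with $Q_ky\to Qy$ for every $y$. Suppose that $x^k-x^{k+1}=s_kQ_kd^k$ for all large $k$, where $s_k>0$ and $\{d^k\}$ is bounded. Suppose also that
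\[
\limsup_{k\to\infty}\la d^k,y-\hat x\ra\le0\quad\text{for all $y$ in a dense subset of $X$.}
\]
Then $\liminf_{k\to\infty}\la d^k,c\ra\le0$ for every $c$ in the range of $Q$.
\end{lemma}
\begin{proof}
Suppose that $c=Qc$ and $\la d^k,c\ra\ge\sigma>0$ for large $k$. Let $M=\sup_k\|d^k\|$. The set
\[
K=\{d\in N_X(\hat x):\|d\|\le M,\ \la d,c\ra\ge\sigma\}
\]
is convex and weakly compact, and it contains all weak cluster points of $\{d^k\}$. Thus $Q(K)$ is nonempty, closed and convex. It does not contain $0$, because $\la Qd,c\ra=\la d,c\ra$.

Choose $d\in K$ with $Qd=P_{Q(K)}(0)$. Then $\la Qd,d'\ra=\la Qd,Qd'\ra\ge\|Qd\|^2$ for all $d'\in K$. Since $Q_kd\to Qd$, it follows that
\[
\liminf_{k\to\infty}\la d,Q_kd^k\ra=\liminf_{k\to\infty}\la Qd,d^k\ra\ge\|Qd\|^2>0 .
\]
So $\la d,x^k\ra$ is eventually strictly decreasing, and $\la d,x^k-\hat x\ra>0$ for large $k$. This contradicts $d\in N_X(\hat x)$.
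\end{proof}

\section{The Algorithm}

We make the following assumptions.
\begin{enumerate}[label=(H\arabic*)]
\item Each $A_i:\HH\to\HH$ is monotone and uniformly continuous on bounded sets, and each $B_i$ is maximal monotone.
\item $X$ is closed and convex, and $Z:=S_*\cap X\ne\emptyset$. Moreover, $\alpha y+(1-\alpha)x\in\dom B_i$ whenever $i\in\II$, $x\in X$, $y\in\dom B_i$ and $\alpha\in(0,1]$.
\item $L$ is a closed affine subspace containing $X$, and there are $p^0\in X$ and $r_0>0$ such that $B[p^0,r_0]\cap L\subseteq\dom B_i$ for all $i\in\II$.
\end{enumerate}
The last part of (H2) says that $B_i$ can be evaluated at the trial points. It holds if $\dom B_i$ is convex and contains $X$, which is the case under the hypotheses of \cite{DM}. It also holds if $\dom B_i$ is open and convex and its closure contains $X$.

In $\RR^n$, (H1) asks only that $A_i$ be monotone and continuous, and \emph{(H3) is automatic when $L$ is the affine hull of $X$}. Indeed, fix $x^*\in Z$. Every relative interior point of $X$ has the form $\alpha x^*+(1-\alpha)x$ with $x\in X$ and $\alpha\in(0,1]$, so it lies in every $\dom B_i$. The choice $L=\HH$ is admissible exactly when $X$ meets $\bigcap_i\inte\dom B_i$.

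Fix $\{\beta_k\}\subseteq[\check\beta,\hat\beta]\subset(0,\infty)$, $\theta,\delta\in(0,1)$ and $\gamma\in[0,1)$.

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Conceptual Algorithm B.}

\smallskip
\textbf{Step 0 (Initialization).} Choose $x^0\in X$ and set $k=0$.

\smallskip
\textbf{Step 1 (Forward-backward step).} For $i\in\II$, let $J_i^k=(I+\beta_kB_i)^{-1}(I-\beta_kA_i)(x^k)$.

\smallskip
\textbf{Step 2 (Stopping test).} Let $\II_k=\{i\in\II:J_i^k\ne x^k\}$. Stop if $\II_k=\emptyset$.

\smallskip
\textbf{Step 3 (Inner loop).} For each $i\in\II_k$ and $j=0,1,\dots$, let $z=\theta^jJ_i^k+(1-\theta^j)x^k$ and take an \emph{arbitrary} $u\in B_i(z)$, until
\begin{equation}\label{test}
\la A_i(z)+u,x^k-J_i^k\ra\ge\frac{\delta}{\beta_k}\|x^k-J_i^k\|^2 .
\end{equation}
Denote the accepted $\theta^j$, $z$ and $u$ by $\alpha_{k,i}$, $\bar x_i^k$ and $\bar u_i^k$.

\smallskip
\textbf{Step 4 (Projection).} Let $\ell_{k,i}(y)=\la A_i(\bar x_i^k)+\bar u_i^k,y-\bar x_i^k\ra$ and
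\[
\ell_k=\sum_{i\in\II_k}\ell_{k,i},\qquad H_k=\{y\in L:\ell_k(y)\le\gamma\,\ell_k(x^k)\}.
\]
Compute $x^{k+1}$ by one of the rules below, increase $k$ and return to Step 1.
\end{minipage}}
\end{center}

With $W_k=\{y\in L:\la x^0-x^k,y-x^k\ra\le0\}$, the three rules are
\begin{align*}
x^{k+1}&=P_X\big(P_{H_k}(x^k)\big), &&\textbf{(Variant B.1)}\\
x^{k+1}&=P_{X\cap H_k}(x^k), &&\textbf{(Variant B.2)}\\
x^{k+1}&=P_{X\cap H_k\cap W_k}(x^0). &&\textbf{(Variant B.3)}
\end{align*}
Only the first depends on $L$. From now on, \textbf{Variants A.1--A.3} mean the same schemes with $L=\HH$ and with $H_k$ replaced by
\[
\widehat H_k=\{y\in\HH:\ell_{k,i}(y)\le0\text{ for all }i\in\II_k\}.
\]
These are the methods of \cite{DM} without the ball $B[0,R]$. Note that $\widehat H_k\cap L\subseteq H_k$, with equality if $m=1$ and $\gamma=0$.

\section{Convergence Analysis}

We start with the properties shared by the three variants. Write $\eps_k=\ell_k(x^k)$.

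\begin{proposition}\label{P1}
Let $x^k\in X$. If the algorithm stops at $x^k$, then $x^k\in Z$. Otherwise the inner loops are finite, and
\begin{enumerate}[label=\textup{(P1)}]
\item $\eps_k>0$, and $\ell_k\le0$ on $Z$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first claim is Proposition \ref{monotone}(i). By Step 1,
\[
v_i^k:=(x^k-J_i^k)/\beta_k-A_i(x^k)\in B_i(J_i^k).
\]
Let $i\in\II_k$. Every trial point $z$ lies in $\dom B_i$ by (H2). For $j\ge1$, the vector $z-J_i^k$ is a positive multiple of $x^k-J_i^k$, so $\la u-v_i^k,x^k-J_i^k\ra\ge0$ for every $u\in B_i(z)$. Hence
\[
\la A_i(z)+u,x^k-J_i^k\ra\ge\frac1{\beta_k}\|x^k-J_i^k\|^2-\|A_i(z)-A_i(x^k)\|\,\|x^k-J_i^k\| .
\]
Thus \eqref{test} holds, whatever $u$ is, as soon as
\begin{equation}\label{sufficient}
j\ge1\quad\text{and}\quad\hat\beta\,\|A_i(z)-A_i(x^k)\|\le(1-\delta)\|x^k-J_i^k\| .
\end{equation}
By continuity, this happens for large $j$. From \eqref{test} we obtain
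\begin{equation}\label{epsbound}
\eps_k\ge\frac{\delta}{\hat\beta}\sum_{i\in\II_k}\alpha_{k,i}\|x^k-J_i^k\|^2>0 .
\end{equation}
Finally, the monotonicity of $A_i+B_i$ gives
\begin{equation}\label{upper}
\ell_{k,i}(y)\le\la v,y-\bar x_i^k\ra\quad\text{for all }y\in\dom B_i\text{ and }v\in(A_i+B_i)(y).
\end{equation}
For $y\in Z$ we may take $v=0$.
\end{proof}

In what follows we assume that the algorithm does not stop. After a translation we may suppose that $0\in L$, so that $L$ is a Hilbert space. \emph{In the rest of this section, balls, interiors, orthogonal complements and normal cones are taken in $L$.} Let $f=\sup_k\ell_k$, regarded as a function on $L$. Property (P2) below is our substitute for \eqref{BS}.

\begin{proposition}\label{P23}
If $\{x^k\}$ is bounded, then:
\begin{enumerate}[label=\textup{(P\arabic*)},start=2]
\item the set $X_0=\{y\in X: f\text{ is bounded above on a neighborhood of }y\}$ is dense in $X$;
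\item if $\eps_{k_j}\to0$ and $x^{k_j}\weak x$, then $x\in Z$.
\end{enumerate}
\end{proposition}
\begin{proof}
A uniformly continuous map on a ball is bounded there. For $x^*\in Z$, Proposition \ref{monotone}(i) gives
\[
\|J_i^k-x^*\|\le\|x^k-x^*\|+\hat\beta\|A_i(x^k)-A_i(x^*)\|.
\]
So all the points $J_i^k$, and all trial points, lie in a fixed bounded set.

(P2) The function $f$ is convex and lower semicontinuous. By \eqref{upper} it is finite on $L\cap\bigcap_i\dom B_i$. Hence $p^0\in\inte\dom f$ by (H3). Let $x\in X$ and $y_\alpha=\alpha p^0+(1-\alpha)x$ for $\alpha\in(0,1)$. By (H2), $y_{\alpha/2}\in\dom f$. Since $y_\alpha$ lies strictly between $y_{\alpha/2}$ and $p^0$, we have $y_\alpha\in\inte\dom f$. Proposition \ref{convex}(iii) gives $y_\alpha\in X_0$, and $y_\alpha\to x$ as $\alpha\to0$.

(P3) Fix $i$ and $\eta>0$. By uniform continuity there is an index $j(\eta)$ at which \eqref{sufficient} holds for every $k$ with $\|x^k-J_i^k\|\ge\eta$. For those $k$, \eqref{epsbound} gives $\eps_k\ge\delta\theta^{j(\eta)}\eta^2/\hat\beta$. Therefore $x^k-J_i^k\to0$ along the given subsequence. Along it, $J_i^k\weak x$ and
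\[
(A_i+B_i)(J_i^k)\ni A_i(J_i^k)+v_i^k=\frac{x^k-J_i^k}{\beta_k}+A_i(J_i^k)-A_i(x^k)\to0 .
\]
Proposition \ref{monotone}(ii) shows that $x\in S_*$. Also $x\in X$, because $X$ is weakly closed.
\end{proof}

The remaining proofs of this section use only (P1)--(P3) and the fact that $Z$ is a nonempty closed convex subset of $X$. Let $w^k\in L$ be the gradient of $\ell_k$ on $L$. By (P1) it is nonzero and $Z\subseteq H_k$. Setting $\nu^k=w^k/\|w^k\|$, we have
\begin{equation}\label{hk}
H_k=\{y\in L:\la\nu^k,x^k-y\ra\ge h_k\},\qquad h_k:=\frac{(1-\gamma)\eps_k}{\|w^k\|}=\operatorname{dist}(x^k,H_k)>0 .
\end{equation}
We also write $s_k=\|x^{k+1}-x^k\|$.

\begin{lemma}\label{large}
Let $\{x^k\}$ be bounded and $y\in X_0$. There are $r,M>0$ such that $B[y,r]\subseteq H_k$ whenever $\|w^k\|\ge M$.
\end{lemma}
\begin{proof}
Choose $r,C>0$ with $f\le C$ on $B[y,2r]$. For $y'\in B[y,r]$ we have $\ell_k(y')+r\|w^k\|=\ell_k(y'+r\nu^k)\le C$. Take $M=C/r$.
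\end{proof}

\subsection{Convergence analysis of Variant B.1}

Here $x^{k+1}=P_X(P_{H_k}(x^k))$.

\begin{proposition}\label{descent1}
If $y\in X$, $r\ge0$ and $B[y,r]\subseteq H_k$, then
\begin{equation}\label{descent}
\|x^{k+1}-y\|^2\le\|x^k-y\|^2-\max\{h_k,s_k\}^2-2rs_k .
\end{equation}
Consequently $\{x^k\}$ is bounded, $s_k>0$ for all $k$, $s_k\to0$ and $h_k\to0$.
\end{proposition}
\begin{proof}
We have $P_{H_k}(x^k)=x^k-h_k\nu^k$. Since $y+r\nu^k\in H_k$, we also have $\la\nu^k,x^k-y\ra\ge h_k+r$. The nonexpansiveness of $P_X$ gives $s_k\le h_k$ and
\[
\|x^{k+1}-y\|^2\le\|x^k-h_k\nu^k-y\|^2\le\|x^k-y\|^2-h_k^2-2rh_k .
\]
This proves \eqref{descent}. The other claims follow from \eqref{descent} with $y\in Z$ and $r=0$, because $h_k>0$.
\end{proof}

\begin{proposition}\label{nojam}
$\liminf_{k\to\infty}\|w^k\|<\infty$.
\end{proposition}
\begin{proof}
Suppose that $\|w^k\|\to\infty$, and let $d^k=(x^k-x^{k+1})/s_k$. By Lemma \ref{large} and \eqref{descent}, for every $y\in X_0$ there is $r_y>0$ such that, for large $k$,
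\[
2r_ys_k\le\|x^k-y\|^2-\|x^{k+1}-y\|^2=2s_k\Big\la d^k,\frac{x^k+x^{k+1}}2-y\Big\ra .
\]
Summing for one such $y$ gives $\sum_ks_k<\infty$, so $x^k$ converges strongly to some $\hat x$. Dividing by $2s_k$ then gives
\[
\liminf_{k\to\infty}\la d^k,\hat x-y\ra\ge r_y>0\quad\text{for every }y\in X_0.
\]
By (P2), this contradicts Lemma \ref{exclusion} with $Q_k=Q=I$ and $c=\hat x-y$.
\end{proof}

The gradients may still be large on long runs of consecutive iterations. We finish by showing that the distance travelled during such a run tends to zero.

\begin{theorem}\label{teo1}
Under (H1)--(H3), the sequence generated by Variant B.1 converges weakly to a point of $S_*\cap X$.
\end{theorem}
\begin{proof}
Fix $p\in X_0$ and take $r$ and $M$ from Lemma \ref{large}. By Proposition \ref{nojam} we may enlarge $M$ so that infinitely many indices satisfy $\|w^k\|\le M$. List all of them as $k_0<k_1<\cdots$. By \eqref{hk}, $\eps_{k_j}\le Mh_{k_j}/(1-\gamma)\to0$. Hence (P3), \eqref{descent} and Proposition \ref{fejer} show that $x^{k_j}\weak\bar x$ for some $\bar x\in Z$.

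The sequence $\|x^k-\bar x\|$ is nonincreasing, so
\[
\|x^{k_j}-p\|^2=\|x^{k_j}-\bar x\|^2+2\la x^{k_j}-\bar x,\bar x-p\ra+\|\bar x-p\|^2
\]
converges. Since $s_k\to0$, the sequence $\|x^{k_j+1}-p\|^2$ has the same limit. At every index strictly between $k_j$ and $k_{j+1}$, inequality \eqref{descent} holds with the ball $B[p,r]$. Summing over those indices gives
\[
\max_{k_j\le k\le k_{j+1}}\|x^k-x^{k_j}\|\le s_{k_j}+\frac{\|x^{k_j+1}-p\|^2-\|x^{k_{j+1}}-p\|^2}{2r}\longrightarrow0 .
\]
Therefore $x^k\weak\bar x$.
\end{proof}

\subsection{Convergence analysis of Variant B.2}

Here $x^{k+1}=P_{X\cap H_k}(x^k)$, which is defined because $Z\subseteq X\cap H_k$.

\begin{proposition}\label{descent2}
Proposition \ref{descent1} also holds for Variant B.2.
\end{proposition}
\begin{proof}
Since $x^{k+1}\in H_k$, we have $s_k\ge h_k>0$. Lemma \ref{ball} with $v=x^k-x^{k+1}$ gives
\[
\|x^k-y\|^2-\|x^{k+1}-y\|^2=s_k^2+2\la x^k-x^{k+1},x^{k+1}-y\ra\ge s_k^2+2rs_k .\qedhere
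\]
\end{proof}

\begin{theorem}\label{teo2}
Under (H1)--(H3), the sequence generated by Variant B.2 converges weakly to a point of $S_*\cap X$.
\end{theorem}
\begin{proof}
The proofs of Proposition \ref{nojam} and Theorem \ref{teo1} use the projection step only through the inclusion $x^k\in X$ and Proposition \ref{descent1}.
\end{proof}

\begin{corollary}\label{one}
Let $\HH=\RR^n$ and $m=1$, and assume (H1) and (H2). For arbitrary selections, Variant A.2 converges to a point of $S_*\cap X$. So does Variant A.1 if $X\cap\inte\dom B_1\ne\emptyset$.
\end{corollary}
\begin{proof}
Take $\gamma=0$. Apply Theorem \ref{teo2} with $L$ the affine hull of $X$, and Theorem \ref{teo1} with $L=\RR^n$.
\end{proof}

\subsection{Convergence analysis of Variant B.3}

Here $x^{k+1}=P_{X\cap H_k\cap W_k}(x^0)$. Let $\bar x=P_Z(x^0)$ and $\phi_k(y)=\la x^0-x^k,y-x^k\ra$, so that $W_k=\{\phi_k\le0\}$. The first lemma is standard for this projection step.

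\begin{lemma}\label{basic3}
Variant B.3 is well defined, and every point of $X\cap\bigcap_jH_j$ lies in every $W_k$. Moreover,
\begin{equation}\label{haug}
\|x^k-x^0\|^2+s_k^2\le\|x^{k+1}-x^0\|^2,\qquad\|x^k-x^0\|^2+\|x^k-\bar x\|^2\le\|\bar x-x^0\|^2 .
\end{equation}
In particular, $\{x^k\}$ is bounded and $0<h_k\le s_k\to0$.
\end{lemma}
\begin{proof}
We have $W_0=L$. If $y\in X\cap H_k\cap W_k$, then $x^{k+1}$ exists, and $y\in W_{k+1}$ by Proposition \ref{convex}(i). Since $Z\subseteq X\cap H_k$, induction proves the first two claims.

Every $y\in W_k$ satisfies $\|x^k-x^0\|^2+\|y-x^k\|^2\le\|y-x^0\|^2$. Taking $y=x^{k+1}$ and $y=\bar x$ gives \eqref{haug}, and hence $\sum_ks_k^2<\infty$. Finally, $s_k\ge h_k$ because $x^{k+1}\in H_k$.
\end{proof}

Inequality \eqref{descent} is not available for this variant. Its role is taken by the ratio of the values of $\phi_k$ at two points on opposite sides of the boundary of $W_k$.

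\begin{proposition}\label{nojam3}
If $\gamma>0$, then $\liminf_{k\to\infty}\eps_k=0$.
\end{proposition}
\begin{proof}
Otherwise there is $\eps>0$ with $\eps_k\ge\eps$ for all $k$. Since $h_k\to0$, \eqref{hk} gives $\|w^k\|\to\infty$.

\emph{Step 1: two test points.} Take $x^*\in Z$, $y\in X_0$ and $\rho,C>0$ with $f\le C$ on $B[y,\rho]$. Choose $\tau\in(0,1)$ with $\tau C\le\gamma\eps$, and let $p=(1-\tau)x^*+\tau y\in X$. Since $f(x^*)\le0$, convexity gives $f\le\gamma\eps$ on $B[p,\tau\rho]$. So this ball lies in every $H_k$.

For a small $\sigma\in(0,1)$, the point $(1-\sigma)p+\sigma x^0$ lies in that ball and in $X$. By Lemma \ref{basic3} it lies in every $W_k$, that is,
\[
(1-\sigma)\phi_k(p)\le-\sigma\|x^k-x^0\|^2 .
\]
By (P2), choose $q\in X_0$ with $\|q-x^0\|\le s_0/2$. For $k\ge1$ we have $\|x^k-x^0\|\ge s_0$, and so $\phi_k(q)\ge\|x^k-x^0\|^2/2$. Applying Lemma \ref{large} to $q$, we find $a,r>0$ such that, for all large $k$,
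\begin{equation}\label{pq}
\phi_k(p)\le-a,\qquad\phi_k(q)\ge a,\qquad B[p,r]\cup B[q,r]\subseteq H_k .
\end{equation}
From now on we consider only these $k$.

\emph{Step 2: the optimality condition.} Since $p\in X\cap H_k\cap\inte W_k$, Proposition \ref{convex} gives $v^k\in N_{X\cap H_k}(x^{k+1})$ and $\mu_k\ge0$ such that
\[
x^0-x^{k+1}=\mu_k(x^0-x^k)+v^k,\qquad\mu_k\phi_k(x^{k+1})=0 .
\]
It follows that
\begin{equation}\label{recursion}
\phi_{k+1}(y)=\mu_k\phi_k(y)+\la v^k,y-x^{k+1}\ra\quad\text{for all }y\in L.
\end{equation}
At $y=q$ the left side is positive and the last term is nonpositive. Hence $\mu_k>0$ and $\phi_k(x^{k+1})=0$. Thus the two terms in
\begin{equation}\label{vk}
v^k=(x^k-x^{k+1})+(1-\mu_k)(x^0-x^k)
\end{equation}
are orthogonal, and $\la v^k,x^k-x^{k+1}\ra=s_k^2$. Lemma \ref{ball}, applied to $p$ and to $q$, gives
\begin{equation}\label{segment}
\la v^k,x^{k+1}-y\ra\ge rs_k\quad\text{for all }y\in[p,q].
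\end{equation}

\emph{Step 3: finite length.} By \eqref{recursion} and \eqref{segment}, we have $\phi_{k+1}(q)+rs_k\le\mu_k\phi_k(q)$ and $|\phi_{k+1}(p)|\ge\mu_k|\phi_k(p)|$. Dividing,
\[
\frac{\phi_{k+1}(q)}{|\phi_{k+1}(p)|}+\frac{rs_k}{|\phi_{k+1}(p)|}\le\frac{\phi_k(q)}{|\phi_k(p)|}.
\]
These ratios are positive and $\{\phi_k(p)\}$ is bounded. Hence $\sum_ks_k<\infty$, and $x^k\to\hat x$ for some $\hat x$ with $\|\hat x-x^0\|\ge s_0>0$.

\emph{Step 4: the contradiction.} For $y\in\{p,q\}$, \eqref{vk} and \eqref{segment} give $(1-\mu_k)\phi_k(y)\le s_k\|y-x^{k+1}\|$. In view of the two signs in \eqref{pq}, $|1-\mu_k|/s_k$ is bounded. So $d^k=v^k/s_k$ is bounded.

Let $Q_k$ and $Q$ be the projectors onto $(x^0-x^k)^\perp$ and $(x^0-\hat x)^\perp$. Then $Q_k\to Q$, and $x^k-x^{k+1}=s_kQ_kd^k$ by \eqref{vk}. By Lemma \ref{large}, every $y\in X_0$ eventually lies in $X\cap H_k$, so $\limsup_k\la d^k,y-\hat x\ra\le0$. Thus Lemma \ref{exclusion} applies.

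By \eqref{pq}, the affine function $y\mapsto\la x^0-\hat x,y-\hat x\ra$ vanishes at some $\hat y\in[p,q]$. The vector $c=\hat x-\hat y$ lies in the range of $Q$, and $\liminf_k\la d^k,c\ra\ge r$ by \eqref{segment}. This contradicts Lemma \ref{exclusion}.
\end{proof}

\begin{theorem}\label{teo3}
Under (H1)--(H3), and for $\gamma\in(0,1)$, the sequence generated by Variant B.3 converges strongly to $P_{S_*\cap X}(x^0)$.
\end{theorem}
\begin{proof}
By Proposition \ref{nojam3} and (P3), some subsequence converges weakly to a point $x\in Z$. Hence $\|\bar x-x^0\|\le\|x-x^0\|\le\lim_k\|x^k-x^0\|$. The second inequality in \eqref{haug} now gives $x^k\to\bar x$.
\end{proof}

\section{Counterexamples}

\subsection{Failure of Variants A.1--A.3 for two inclusions}

For a single inclusion, the steps produced by large selections point into $X$, and this cannot go on forever. In the next example, a second inclusion returns the iterate to the boundary of $X$ at every step.

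\begin{theorem}\label{jam}
Let $\theta,\delta\in(0,1)$ and $\beta_k\equiv\beta>0$. There are a system of two inclusions in $\RR^3$, a set $X\subseteq\dom B_1\cap\dom B_2$ and a point $x^0\in X$ with the following properties.
\begin{enumerate}
\item (H1)--(H3) hold with $L=\RR^3$.
\item Each of the Variants A.1--A.3 converges to a point outside $S_*$.
\item In these runs, $B_1$ and $B_2$ are single-valued at all their trial points.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to treat $\beta=1$, since for general $\beta$ we can divide all the operators by $\beta$. Let $\alpha\in(0,1)$ be the largest power $\theta^j$, $j\ge0$, with $1-\theta^j\ge\delta$. Put
\[
t_0=1+\frac2{1-\theta},\qquad\kappa=\frac{4(t_0+2)^2}{\alpha^2},\qquad a_0=\frac{\alpha(1-\alpha)}4 .
\]
Let $g(a,b)=a^2/b$ for $b>0$, $g(0,0)=0$, and $g=+\infty$ elsewhere. This function is convex and lower semicontinuous, and so is
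\[
F(t,a,b)=\max\big\{0,\ t-1+\kappa\,(g(a,b)-1)\big\}.
\]
Define
\[
A_1(t,a,b)=(t,0,0),\quad B_1=\partial F,\quad A_2(t,a,b)=\frac{a+b}2\,(0,1,1),\quad B_2=0,
\]
and let $X=\{(t,a,b):b\ge a^2\}$ and $x^0=(t_0,a_0,a_0^2)$.

The function $F$ is continuous where $b>0$. At the points $(t,0,0)$ it coincides with its finite convex minorant $\max\{0,t-1-\kappa\}$. Hence $\dom B_1=\dom F$, a convex set containing $X$. The origin lies in $S_*\cap X$ and $X$ has interior points, so (i) holds. Since $F$ is nondecreasing in $t$, no point with $t>0$ solves the first inclusion.

Suppose that
\begin{equation}\label{induction}
x^k=(t,a,a^2),\qquad|t-t_0|\le\tfrac12,\qquad0<a\le a_0 .
\end{equation}

\emph{The first halfspace.} The function $F$ vanishes near $(0,a,a^2)$. Hence $J_1^k=(0,a,a^2)$, $B_1(J_1^k)=\{0\}$, and \eqref{test} fails for $j=0$. For $j\ge1$ the trial point is $(\sigma t,a,a^2)$ with $\sigma=1-\theta^j$, and $\sigma t\ge2$. There $F$ is differentiable, with gradient $(1,2\kappa/a,-\kappa/a^2)$. The test reads $\sigma t+1\ge\delta t$, so the accepted $\sigma$ is at most $1-\alpha$. In the variables $(t',a',b')$, the resulting halfspace is
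\begin{equation}\label{cut1}
(\sigma t+1)(t'-\sigma t)\le\kappa\,\frac{b'-2aa'+a^2}{a^2}.
\end{equation}

\emph{The second halfspace.} Since $A_2$ is an orthogonal projector and $A_2(x^k)\neq0$, the test reads $1-\theta^j\ge\delta$. The accepted step is $\alpha$, and the halfspace is
\begin{equation}\label{cut2}
a'+b'\le(1-\alpha)(a+a^2).
\end{equation}

Let $c\in(0,a)$ solve $c+c^2=(1-\alpha)(a+a^2)$, and let $x^+=(t,c,c^2)$. From $c/a=(1-\alpha)(1+a)/(1+c)$ and $a\le\alpha/4$ we get
\[
(1-\alpha)a\le c\le(1-\alpha/2)a .
\]
At $x^+$, the right side of \eqref{cut1} equals $\kappa(1-c/a)^2\ge(t_0+2)^2$, and the left side is at most $(t+1)t$. Thus $x^+\in X\cap\widehat H_k$. For $\xi\in(c,1/2]$ we have
\[
(t,\xi,\xi^2)-x^+=(\xi^2-c^2+\mu)(0,1,1)+\mu\,(0,2c,-1),\qquad\mu=\frac{(\xi-c)(1-\xi-c)}{1+2c}>0 .
\]
The vectors $(0,1,1)$ and $(0,2c,-1)$ are outward normals at $x^+$ to the halfspace \eqref{cut2} and to $X$, respectively. Therefore
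\begin{equation}\label{projection}
P_{X\cap\widehat H_k}(t,\xi,\xi^2)=x^+\quad\text{for all }\xi\in(c,1/2].
\end{equation}

\emph{Variant A.2.} Taking $\xi=a$ gives $x^{k+1}=x^+$. By induction, \eqref{induction} holds for all $k$ with $t=t_0$, and $x^k\to(t_0,0,0)$.

\emph{Variant A.3.} Assume \eqref{induction} with $t=t_0$. Since $c<a\le a_0$, we have $\la x^0-x^k,x^+-x^k\ra\le0$, so $x^+\in W_k$. Taking $\xi=a_0$ in \eqref{projection} gives $x^{k+1}=x^+$. The sequence is therefore the same as for Variant A.2.

\emph{Variant A.1.} Let $\tilde x=(\tilde t,\tilde a,\tilde b)=P_{\widehat H_k}(x^k)$. Then
\[
\|\tilde x-x^k\|\le\|x^+-x^k\|\le\alpha(1+2a)a<a .
\]
So $|\tilde t-t|<a$, $\tilde a>0$ and $\tilde t-\sigma t\ge\alpha t-a>0$. Now \eqref{cut1} gives $\tilde b\ge-a^2$, and \eqref{cut2} gives
\[
\tilde a\le(1-\alpha+2a)a\le(1-\alpha/2)a.
\]
If $\tilde x\in X$, then $\tilde x=x^+$ by \eqref{projection}. Hence, in all cases, $x^{k+1}=P_X(\tilde x)$ lies on the boundary of $X$. It has the form $(\tilde t,a_+,a_+^2)$, and $\tilde x-x^{k+1}=\lambda(0,2a_+,-1)$ for some $\lambda\ge0$. Thus $\tilde a=(1+2\lambda)a_+$ and $0<a_+\le(1-\alpha/2)a$.

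The total change of the first coordinate is therefore at most $a_0\sum_k(1-\alpha/2)^k=2a_0/\alpha\le1/2$. By induction, \eqref{induction} holds for all $k$, and $x^k\to(t_\infty,0,0)$ with $t_\infty\ge t_0-1/2>0$.
\end{proof}

On this system, Variants B.1--B.3 converge to a solution (with $\gamma>0$ for B.3), although they use the larger set $H_k$.

\subsection{The remaining conditions}

The next examples have $m=1$, $\beta_k\equiv1$ and $B_1=N_X$. They show that the conditions $\gamma>0$ and (H3) cannot be omitted.

\begin{example}[Variant A.3 needs the relaxation]\label{exA3}
Let $X=\{(y,h)\in\RR^2\times\RR:\|y\|\le h\}$, $A_1\equiv(0,3)$ and $x^0=(0,1)$. Then $S_*=\{0\}$. Let $\eta^0=0$ and $\eta^{k+1}=\eta^k+\xi^k$, where $\xi^k\perp\eta^k$ and $\|\xi^k\|^2=3\cdot4^{-k-1}$. Thus $\|\eta^k\|^2=1-4^{-k}$. We claim that suitable selections produce
\[
x^k=\frac{(\eta^k,1)}{1+\|\eta^k\|^2}\in X .
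\]
Assume this for some $k$. Then $x^k-(0,3)\in-X=N_X(0)$, so $J_1^k=0$. Put
\[
w^k=\frac{(\eta^k-\xi^k,\ \|\xi^k\|^2-\|\eta^k\|^2)}{\|\xi^k\|^2},\qquad\omega^k=(-\eta^k,\|\eta^k\|^2).
\]
Since $\|\eta^k-\xi^k\|<1<2\|\xi^k\|^2+\|\eta^k\|^2$, the vector $u=w^k-(0,3)$ lies in $N_X(0)$. Since $\la w^k,x^k\ra=\|x^k\|^2$, it passes \eqref{test} at $j=0$. Hence $\widehat H_k=\{\la w^k,\cdot\ra\le0\}$. Moreover $x^0-x^k=\omega^k/(1+\|\eta^k\|^2)$ is orthogonal to $x^k$, so $W_k=\{\la\omega^k,\cdot\ra\le0\}$.

Both $w^k$ and $\omega^k$ are orthogonal to $(\eta^{k+1},1)$, and $\omega^{k+1}=2\omega^k+\|\xi^k\|^2w^k$. By Proposition \ref{convex}(i), $x^{k+1}$ has the claimed form. The last coordinate of $x^k$ tends to $1/2$, so the limit is not a solution.
\end{example}

\begin{example}[Variants B.1 and B.2 need (H3)]\label{exH3}
Let $L=\HH=\ell^2$, with standard basis $e_0,e_1,\dots$. Let $X$ be the nonnegative cone, $A_1\equiv e_0$ and $x^0=3e_0$. Every solution has $e_0$-coordinate $0$. Selecting $u=-2^ke_{k+1}$ at $J_1^k=x^k-e_0$ passes \eqref{test}, and by induction both variants give
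\[
x^{k+1}=x^k-(1-\gamma)\frac{e_0-2^ke_{k+1}}{1+4^k}\in X .
\]
The $e_0$-coordinate stays above $3-\sum_k4^{-k}>1$. For Variant A.1, the same happens in $\RR^2$ with $X=\RR_+e_0$ and $u=-2^ke_1$.
\end{example}

\section{Subgradient Projections}\label{subgrad}

In infinite dimensions, the subdifferential of a continuous convex function $\varphi:\HH\to\RR$ need not be bounded on bounded sets. Consider the iteration
\begin{equation}\label{polyak}
x^{k+1}=P_X\Big(x^k-(1-\gamma)\frac{\varphi(x^k)}{\|w^k\|^2}\,w^k\Big),\qquad w^k\in\partial\varphi(x^k),\quad x^0\in X,
\end{equation}
which stops if $\varphi(x^k)\le0$. The convergence theorems in \cite{Pol,BB} assume a bound on the subgradients. Bauschke, Chen and Wang \cite{BCW} avoid it with a different method, which retains all previous halfspaces.

\begin{theorem}\label{teoP}
Let $\varphi:\HH\to\RR$ be continuous and convex, let $X$ be closed and convex, and let $Z=\{x\in X:\varphi(x)\le0\}$ be nonempty. For $\gamma\in[0,1)$, iteration \eqref{polyak} stops in $Z$ or converges weakly to a point of $Z$.
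\end{theorem}
\begin{proof}
The iteration is the projection step of Variant B.1 with $L=\HH$ and $\ell_k(y)=\varphi(x^k)+\la w^k,y-x^k\ra$. If it does not stop, then $\eps_k=\varphi(x^k)>0$. Since $\ell_k\le\varphi$, properties (P1) and (P2) hold. Property (P3) follows from the weak lower semicontinuity of $\varphi$. So the proof of Theorem \ref{teo1} applies.
\end{proof}

For the same reason, Theorems \ref{teo2} and \ref{teo3} hold for these $\ell_k$. The situation changes with two functions. The next construction uses a weakly null spiral, in the manner of \cite{GL,Hun}.

\begin{theorem}\label{cyclic}
There are continuous convex functions $\varphi_1,\varphi_2$ on $\HH=\RR\times L^2(\RR)$, with $\varphi_1(0)\le0$ and $\varphi_2(0)\le0$, that have the following property. For some starting point and some choice of subgradients, applying \eqref{polyak} alternately to $\varphi_1$ and $\varphi_2$, with $X=\HH$ and $\gamma=0$, gives a sequence converging weakly to a point where $\varphi_1>0$.
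\end{theorem}
\begin{proof}
The functions $\Gamma(\tau)=(2/\pi)^{1/4}e^{-(\cdot-\tau)^2}$ satisfy $\la\Gamma(\tau),\Gamma(\tau')\ra=e^{-(\tau-\tau')^2/2}$. Let $\Delta_k=1/(k+1)$, $\tau_0=0$, $\rho_0=1$ and
\[
\tau_{k+1}=\tau_k+\Delta_k,\quad\rho_{k+1}=\rho_ke^{-3\Delta_k^2/4},\quad y^k=\rho_k\Gamma(\tau_k),\quad n^k=\Gamma(\tau_k+\Delta_k/2).
\]
Then $y^k\weak0$, $n^k\weak0$ and $\lim_k\la n^k,y^k\ra>0$. A direct computation gives
\[
\log\frac{\la y^{k+1},\Gamma(\tau)\ra}{\la y^k,\Gamma(\tau)\ra}=\Delta_k\Big(\tau-\tau_{k+1}-\frac{\Delta_k}4\Big).
\]
Since $\Delta_{k+1}\ge\Delta_k/2$, it follows that
\begin{equation}\label{spiral}
\begin{gathered}
\la n^k,y^j-y^k\ra\le0\ \text{ for all }j,\qquad\la y^k-y^{k+1},y^j\ra\le0\ \text{ for }j\ge k+2,\\
g_k:=\la y^k-y^{k+1},y^{k+1}\ra\in(0,1].
\end{gathered}
\end{equation}
Let $c_0=1$, $c_{k+1}=c_kg_k^2/36$ and $M_k=1/c_{k+1}$. Define
\[
\varphi_1(t,y)=t+\sup_k\max\{0,M_k\la n^k,y-y^k\ra\}.
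\]
For each $y$ only finitely many terms are nonzero. So $\varphi_1$ is finite, convex and lower semicontinuous, and hence continuous. Also $\varphi_1(t,0)=t$. By \eqref{spiral}, $\varphi_1(t,y^k)=t$ and $(1,M_kn^k)\in\partial\varphi_1(t,y^k)$. With $t_0=1$, the step for $\varphi_1$ maps $(t_k,y^k)$ to
\[
(t_{k+1},z^k)=\Big(\frac{t_kM_k^2}{1+M_k^2},\ y^k-\frac{t_kM_k}{1+M_k^2}\,n^k\Big).
\]
Here $\|z^k-y^k\|\le c_{k+1}\le g_k/36$ and $\|z^k\|\le2$. Since $M_k\ge36^{k+1}$, the numbers $t_k$ decrease to some $t_\infty>0$.

Now let $\lambda_k(y)=c_k\la z^k-y^{k+1},y-y^{k+1}\ra$ and $\varphi_2(t,y)=\sup_k\lambda_k(y)$. This function is convex and Lipschitz. We have $\lambda_k(0)\le c_k(c_{k+1}-g_k)<0$, so $\varphi_2(0)\le0$. Since $\|y^k-y^{k+1}\|\ge g_k$, we have $\|z^k-y^{k+1}\|\ge g_k/2$, and so $\lambda_k(z^k)\ge9c_{k+1}$. On the other hand,
\[
\lambda_j(z^k)\le
\begin{cases}
9c_j\le9c_{k+1}, & j>k,\\
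3\|z^k-y^k\|\le3c_{k+1}, & j=k-1,\\
c_j(-g_j+3c_{j+1}+2c_{k+1})<0, & j\le k-2,
\end{cases}
\]
where the last line uses \eqref{spiral}. So the supremum at $z^k$ is attained by $\lambda_k$. The step for $\varphi_2$ with the gradient of $\lambda_k$ maps $(t_{k+1},z^k)$ to $(t_{k+1},y^{k+1})$. The whole sequence converges weakly to $(t_\infty,0)$, where $\varphi_1=t_\infty>0$.
\end{proof}

\section{Conclusions}

The role of the bounded selection hypothesis depends on the number of inclusions. For one inclusion, monotonicity bounds the separating affine functions from above, and this replaces the bound on their gradients. For two inclusions, the methods that use the intersection of the halfspaces can converge to a non-solution, already in $\RR^3$. Adding the inequalities restores convergence for any number of inclusions. It keeps one resolvent per inclusion and iteration, and the projection step involves one separating halfspace instead of $m$. The arguments are qualitative and give no rate of convergence.

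\end{document}
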